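# The Regret Frontier of Single-pass Streaming Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ arms, $T$ trials and sublinear arm memory, the minimax regret of single-pass streaming multi-armed bandits (MABs) is $\Theta(K^{1/3}T^{2/3})$ (Wang [ICML'23]). This bound is a maximum over all positions of the best arm in the stream. We ask for which positions it can be improved, and at what price for the others.

We answer the question up to universal constants and one arm of memory. Suppose an algorithm stores $m$ arms and has regret at most $B_j\le T/64$ whenever the $j$-th arm is best. We prove that, for every $j$,
$$B_j=\Omega\Big(\sum_{i\ne j}\frac{T}{B_i}+\min_{p}\sum_{i<j}p_i^3\,\frac{T^2}{B_i^2}\Big),$$
where $p\in[0,1]^{j-1}$ satisfies $\sum_{i<j}(1-p_i)\le m$. Conversely, every vector that obeys these inequalities is achieved, up to a constant factor, with $m+1$ stored arms.

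In particular, a single stored arm gives regret $O(j^{1/3}T^{2/3}+K^{2/3}T^{1/3})$ when the best arm is at the unknown position $j$. On the other hand, no minimax-optimal algorithm with sublinear memory improves on $K^{1/3}T^{2/3}$ at even one position in the second half of the stream.

## 1 Introduction

In streaming MABs, $K$ arms with unknown reward distributions arrive one at a time, and the learner can store only a few of them. With a single pass, giving up an arm is irreversible. This raises the regret over $T$ trials from the classical $\Theta(\sqrt{KT})$ to $\Omega(T^{2/3})$ [MPK21, AKP22]. Wang [Wan23] identified the rate $\Theta(K^{1/3}T^{2/3})$, with a lower bound for $K/20$ stored arms and an algorithm that stores $O(\log^*K)$.

The hard distribution of [Wan23] treats positions very unequally. A slightly better arm hides early in the stream, and a much better arm may come last. The early arm calls for a slow reading of the stream and the last arm for a fast one. The minimax rate is the point where the two losses balance.

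A learner may want a different balance. It may have a shortlist of promising candidates, or a stream that is roughly sorted by prior quality. It would then like a smaller regret when the best arm is where it is expected, and a safe guarantee otherwise. Without a memory limit, Lattimore [Lat15] determined which such guarantees are possible. To our knowledge, the streaming question has not been studied.

**Our Contributions.** Say that an algorithm *achieves* $B=(B_1,\dots,B_K)$ if its expected regret is at most $B_j$ whenever arm $j$ is optimal. Define
$$L_j(B)=\sum_{i\neq j}\frac{T}{B_i},\qquad W^m_j(B)=\min\Big\{\sum_{i<j}p_i^3\,\frac{T^2}{B_i^2}\ :\ p\in[0,1]^{j-1},\ \sum_{i<j}(1-p_i)\le m\Big\}.$$
We show that the achievable vectors are described by the inequalities
$$B_j\ \ge\ L_j(B)+W^m_j(B)\qquad\text{for all }j.\tag{$\star_m$}$$
Up to universal constants, $(\star_m)$ is necessary with $m$ stored arms (Theorem 1) and sufficient with $m+1$ (Theorem 2). This holds for all $K$, $T$ and $m$. The offset of one arm is real: for every $m\geq1$, some vectors satisfy $(\star_m)$ and yet every $m$-arm algorithm misses them by a factor of order $\log^{1/3}T$ (Theorem 3).

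The term $L_j$ is the one found in [Lat15]. The new term $W_j^m$ is the time needed to reach arm $j$. Think of $p_i$ as the probability that arm $i$ is gone by then. Discarding it this often is affordable only after testing it to accuracy $B_i/(p_iT)$. The test takes $(p_iT/B_i)^2$ pulls and is run with probability $p_i$.

The characterization determines how far the bound of [Wan23] can be improved (Section 4).

- **All positions at once.** One stored arm suffices for regret $O(j^{1/3}T^{2/3}+K^{2/3}T^{1/3})$ at every position $j$, and both terms are necessary. This is always $O(K^{1/3}T^{2/3})$, so the $\log^*K$ memory of [Wan23] can be removed, as that paper asked.
- **One favoured position.** If the worst-case regret must be $O(V)$, the best regret at a position $j\ge 2m+2$ is $\Theta(jT^2/V^2+KT/V)$, for $m\geq 2$. Without a memory limit, only the second term appears.

**Additional discussion of the techniques.** The lower bound is a change of measure in which the gap planted at each arm depends on how often the algorithm discards that arm. Matching it takes more work. Exploring and then committing does not suffice, because the exploration may last much longer than $B_j$ trials. We design a sequential duel under which a simple potential is a supermartingale, whatever accuracies are requested and in whatever order. We then schedule duels and pairwise eliminations by random keys, which solves all $K$ minimization problems $W^m_j$ at once, up to a constant.

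### 1.1 Related Work

Regret frontiers were studied by Koolen [Koo13] for experts and by Lattimore [Lat15] for bandits. Lemma 2.1 is Lattimore's argument, adapted to our definitions.

For streaming regret, the tension between a hidden early arm and a good last arm comes from [MPK21, Wan23]. Multiple passes are treated in [AKP22, LZWL23, HYZ25], and gap-dependent bounds in [YZZ25]. He, Ye and Zhang [HYZ25] determined the minimax regret for every memory size up to logarithmic factors, which in one pass is the case $B_1=\dots=B_K$. A cubic dependence on the number of discarded arms underlies their bound. Chen, He and Zhang [CHZ25] made it tight for best arm retention, a problem that originates in [AW22]. We follow [CHZ25] in applying the inequality of [KCG16] to unlikely discarding events. None of these streaming works lets the guarantee depend on the position.

Our algorithm borrows several ideas. A stored "king" that accumulates a budget is from [AW20]. Replacing the king only by a margin, with a confidence that grows during its reign, is from [JHTX21]. Freeing memory by comparing pairs is used in [YZZ25]. The random keys are a variant of priority sampling [DLT07].

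### 1.2 Preliminaries

**Streaming model.** Arms $1,\dots,K$ arrive in this order. Pulls of arm $i$ give i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$, and call $\Delta_i=\mu^*-\mu_i$ the *gap* of arm $i$.

When an *$m$-arm algorithm* reads arm $j$, it keeps at most $m$ earlier arms and loses the rest. Until it reads again, it may pull arm $j$ and the kept arms. Reading takes no time. The algorithm may be randomized, and only arms count towards its memory.

**Regret by position.** The regret $R_T$ is the sum of the gaps of the $T$ pulled arms. We write
$$\mathrm{Reg}_j=\sup\{\mathbb E[R_T]:\text{instances with }\mu_j=\mu^*\}.$$
Thus an algorithm achieves $B\in(0,\infty]^K$ if $\mathrm{Reg}_j\le B_j$ for all $j$. An entry $\infty$ promises nothing, and $T/\infty=0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

Standard inequalities are collected in Appendix A.

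## 2 The Position-dependent Regret Lower Bound

Since $R_T\le T$, every algorithm meets a target above $T/64$ up to a constant factor. We therefore replace such targets by $\infty$.

**Theorem 1.** *There is a constant $c\in(0,1)$ with the following property. Let every entry of $B$ be at most $T/64$ or infinite. If an $m$-arm algorithm achieves $B$, even on Bernoulli instances only, then*
$$B_j\ge c\,\big(L_j(B)+W^m_j(B)\big)\qquad\text{for all }j.$$

Write $\varepsilon_i=B_i/T$, and let $S$ be the set of positions with finite targets. We start with the term that does not involve memory.

**Lemma 2.1** (after [Lat15])**.** *For every $j\in S$, we have $L_j(B)\le768B_j$.*

*Proof.* Let $j_0$ minimize $B_{j_0}$. Set $\mu_{j_0}=\frac12$, set $\mu_i=\frac12-8\varepsilon_i$ for the other $i\in S$, and give the remaining arms mean $0$.

Fix $i\in S\setminus\{j_0\}$, and let $N_i$ be its number of pulls. If $N_i>T/2$, the regret exceeds $4B_i\ge4B_{j_0}$. So this event has probability at most $\frac14$. If we raise $\mu_i$ to $\frac12+8\varepsilon_i$, the complementary event costs at least $4B_i$, so the probability of $N_i>T/2$ becomes at least $\frac34$. Proposition A.1 gives $6(16\varepsilon_i)^2\,\mathbb E[N_i]\ge\frac12$ on the original instance. Therefore
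$$B_{j_0}\ge\sum_{i\in S\setminus\{j_0\}}8\varepsilon_i\,\mathbb E[N_i]\ge L_{j_0}(B)/384.$$
For any other $j\in S$, this implies $T/B_j\le384B_{j_0}$, that is, $T/B_{j_0}\le384B_j$. Hence $L_j\le L_{j_0}+T/B_{j_0}\le768B_j$. ∎

### Proof of Theorem 1

Fix $j\in S$. We may assume that, after its last pull, the algorithm reads the rest of the stream. Then arm $j$ is always read.

> **A hard family for position $j$**
>
> 1. In the *flat instance*, all arms have mean $\frac12$.
> 2. In the *late instance*, arm $j$ is raised to mean $1$.
> 3. In the *early instance* $(i,\gamma)$, one arm $i<j$ is raised to mean $\frac12+\gamma$.

Let $N_i$ count the pulls of arm $i$ before arm $j$ is read, and let $N=\sum_{i<j}N_i$. We write $\Pr_0$ and $\mathbb E_0$ for the flat instance.

The flat and late instances look the same until arm $j$ is read. On the late instance, each of these $N$ pulls costs $\frac12$. Hence
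$$\mathbb E_0[N]\le2B_j.\tag{1}$$
By Markov's inequality, the event $G=\{N\le T/2\}$ has $\Pr_0(G)\ge\frac12$.

Let $\mathcal E_i$ be the event that $G$ holds and arm $i$ is not among the arms kept when $j$ is read. Put $q_i=\Pr_0(\mathcal E_i)$. At most $m$ arms are kept in every outcome, so $p_i=q_i/\Pr_0(G)$ is feasible in the definition of $W_j^m$. Thus
$$W^m_j(B)\le8\sum_{i\in S,\ i<j}q_i^3/\varepsilon_i^2.\tag{2}$$
We bound each summand according to how often the arm is discarded.

**Case A). $q_i<32\varepsilon_i$.** Since $\varepsilon_i\le1/64$, we have $q_i^3/\varepsilon_i^2\le32^3\varepsilon_i\le8/\varepsilon_i$.

**Case B). $q_i\ge32\varepsilon_i$.** Take the early instance $(i,\gamma)$ with $\gamma=8\varepsilon_i/q_i\le\frac14$. On that instance, $\mathcal E_i$ forces regret at least $\gamma T/2$. Its probability there is thus at most $2\varepsilon_i/\gamma=q_i/4$. We apply Proposition A.1 at the moment arm $j$ is read:
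$$6\gamma^2\,\mathbb E_0[N_i]\ \ge\ \mathrm{kl}(q_i,q_i/4)\ \ge\ q_i\big(\ln4-\tfrac34\big)\ \ge\ q_i/2.$$
Substituting $\gamma$ gives $q_i^3/\varepsilon_i^2\le768\,\mathbb E_0[N_i]$.

**Wrapping up the proof.** By (1), (2) and the two cases,
$$W^m_j(B)\le8\big(1536B_j+8L_j(B)\big).$$
Lemma 2.1 now gives $L_j(B)+W^m_j(B)=O(B_j)$. ∎

## 3 The Matching Regret Upper Bound

**Theorem 2.** *There is a constant $C$ such that, for every $m\ge0$ and every $B$ satisfying $(\star_m)$, some $(m+1)$-arm algorithm achieves $CB$.*

**Remark 1.** Multiplying $B$ by $t\ge1$ divides $L_j+W_j^m$ by at least $t$. So if $B$ satisfies the conclusion of Theorem 1, then $B/\sqrt c$ satisfies $(\star_m)$. Every $m$-arm algorithm is therefore matched at all positions, up to a constant factor, by our algorithm with one more arm.

### 3.1 Two Operations and a Potential

The algorithm stores a *king* $\kappa$ and a number $M\geq1$, its *credit*. Initially the king is arm $1$ and $M=1$. The analysis tracks the potential
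$$\Phi=\Delta_\kappa+M^{-1/2}\le2.$$
Every operation has an integer *size* $s$, and we call $s^2$ its *weight*. In the first operation, an arm $b$ challenges the king at accuracy about $1/s$.

> **Duel$(b,s)$**, for $s\ge2$
>
> 1. Add $s^2$ to $M$, and let $h=\lceil\frac32\ln(M/s^2)\rceil\geq 1$.
> 2. Start a walk at $0$. In each round, pull $b$ and $\kappa$, and let $X$ be the reward of $b$ minus that of $\kappa$. Step by $+1$ with probability $\frac12+\frac14(X-\frac2s)$, and by $-1$ otherwise.
> 3. If the walk reaches $-s$, stop. If it reaches $hs$, stop and *crown* $b$: set $\kappa\leftarrow b$ and $M\leftarrow s^2$.

The challenger may be the king itself, in which case that arm is pulled twice per round. In the next two lemmas we condition on the past. The symbols $\kappa$ and $\Phi$ refer to the state before the operation, and $\Phi'$ is the potential after it.

**Lemma 3.1.** *Let $D=\mu_b-\mu_\kappa$, and let $M$ be the credit after Step 1. Let $N$ be the number of rounds and $\rho$ the probability that $b$ is crowned. Then:*

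1. $\mathbb E[\Phi']\le\Phi$;
2. $\mathbb E[\Phi']\le\Delta_b+3/s$;
3. $\mathbb E[N]=O(s^2+\rho s\sqrt M)$;
4. $-2s\le D\,\mathbb E[N]\le O(\sqrt M)$.

*Proof.* The steps are i.i.d. signs with mean $d=D/2-1/s$. By Proposition A.2, $\rho\le e^{-2|d|hs}$ if $d<0$, and $1-\rho\le e^{-2ds}$ if $d>0$.

*Item 1.* Step 1 lowers the potential by $(M-s^2)^{-1/2}-M^{-1/2}\ge s^2/(2M^{3/2})$. A crowning then raises it by at most $1/s-D$, so we may assume $D=(1-y)/s$ with $y>0$. Then $\rho\le e^{-h(1+y)}$, and the expected rise is at most
$$\frac ys\,e^{-h(1+y)}\le\frac{e^{-h}}{es}\le\frac{s^2}{eM^{3/2}}.$$

*Item 2.* The final credit is at least $s^2$, so $\mathbb E[\Phi']\le\Delta_b+(1-\rho)D+1/s$. This suffices if $D\le2/s$. If $D=(2+y)/s$ with $y>0$, then $(1-\rho)D\le e^{-y}(2+y)/s\le2/s$.

*Item 3.* Wald's identity gives
$$-s\le d\,\mathbb E[N]\le hs.\tag{3}$$
If $d\le-1/(12s)$, then $\mathbb E[N]\le12s^2$. Otherwise put $\theta=1/(3s)$, so that $d>-\theta/4$. Since $\sinh\theta\le1.2\,\theta$, a step $\xi$ satisfies
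$$\mathbb E[e^{\theta\xi}]=\cosh\theta+d\sinh\theta\ge1+\theta^2/5.$$
The walk $Z_n$ always has $e^{\theta Z_n}\ge e^{-1/3}$. So $e^{\theta Z_n}$ gains at least $e^{-1/3}\theta^2/5$ per round in conditional expectation. By optional stopping,
$$e^{-1/3}\frac{\theta^2}{5}\,\mathbb E[N]\le\mathbb E[e^{\theta Z_N}]-1\le\rho\,e^{h/3}\le\rho\,e^{1/3}\frac{\sqrt M}{s}.$$

*Item 4.* We have $D\,\mathbb E[N]=2d\,\mathbb E[N]+2\mathbb E[N]/s$. Apply (3), Item 3, and the bounds $s\le\sqrt M$ and $h\le3e^{h/3}=O(\sqrt M/s)$. ∎

The second operation eliminates one of two arms. It uses the king as a reference, so that it ends early when either arm is poor.

> **Merge$(b,b',s,a)$**, for $1\le s\le a$
>
> 1. Add $s^2$ to $M$. For up to $s^2$ rounds, pull each of $\kappa,b,b'$ once, and keep the three reward totals.
> 2. As soon as the total of $b$ or $b'$ is at least $a$ below the king's, eliminate one such arm and stop.
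> 3. If this never happens, eliminate whichever of $b,b'$ has the smaller total, breaking ties arbitrarily.

The king is stored separately, and a merge never changes it.

**Lemma 3.2.** *A merge has $\Phi'\le\Phi$ and expected regret at most $3s^2\Delta_\kappa+2(a+1)$. Suppose moreover that $b$ is optimal. Let $F$ and $H$ be the events that $b$ is eliminated in Step 2 and in Step 3, respectively. Then*
$$\mathbb E[\Phi'\mathbf 1_F]\le1/a,\qquad\Pr(H)\le\exp(-s^2\Delta_{b'}^2/2).$$

*Proof.* The credit grows, so $\Phi'\le\Phi$. A round costs $3\Delta_\kappa+(\mu_\kappa-\mu_b)+(\mu_\kappa-\mu_{b'})$. The king's final lead over either arm is at most $a+1$. By Wald's identity, each of the last two terms therefore contributes at most $a+1$ in expectation.

If $b$ is optimal, the king's lead over $b$ has increments in $[-1,1]$ with mean $-\Delta_\kappa$. Proposition A.3 bounds $\Pr(F)$ by both $e^{-2a\Delta_\kappa}$ and $e^{-a^2/(2s^2)}$. Since $\Phi'\le\Delta_\kappa+1/s$,
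$$\mathbb E[\Phi'\mathbf 1_F]\le\Delta_\kappa e^{-2a\Delta_\kappa}+\frac1se^{-a^2/(2s^2)}\le\frac1{2ea}+\frac1{\sqrt e\,a}\le\frac1a.$$
The bound on $\Pr(H)$ is Hoeffding's inequality. ∎

Now consider a sequence of operations $u=1,\dots,U$. Their types, their sizes $s_u$ and the merge parameters $a$ are fixed in advance, while the arms involved may depend on the past. Let $\Phi_u$ be the potential after operation $u$. By the two lemmas, $(\Phi_u)$ is a nonnegative supermartingale.

**Lemma 3.3.** *Let $A$ be the sum of the sizes of all duels and the parameters $a$ of all merges. The expected regret of the whole sequence is*
$$O\Big(1+A+\sum_{u=1}^Us_u^2\,\mathbb E[\Phi_{u-1}]\Big).$$

*Proof.* Let $g_u\le\Phi_u$ be the king's gap after operation $u$. Let $M_u$ be the credit after Step 1 of that operation. A round of a duel costs $2g_{u-1}-D$. By Items 3 and 4 of Lemma 3.1, the conditional expected regret of the duel is $O(g_{u-1}(s_u^2+\rho M_u)+s_u)$. Merges are covered by Lemma 3.2. It remains to bound the expectation of $\sum g_{u-1}M_u$, summed over the duels that end in a crowning.

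Put $s_0=1$. For a crowning $u$, let $u'$ be the previous crowning, or $0$ if there is none. Then $M_u=\sum_{v=u'}^us_v^2$, and $g_{u-1}=g_v$ for $u'\le v<u$. Hence, in every outcome,
$$\sum_{\text{crownings }u}g_{u-1}M_u\le1+\sum_{v=1}^Us_v^2\,(g_v+g_{v-1}).$$
Both $\mathbb E[g_v]$ and $\mathbb E[g_{v-1}]$ are at most $\mathbb E[\Phi_{v-1}]$. ∎

We analyze our algorithms as if every operation ran to completion and the final king were then pulled $T$ more times. Stopping after $T$ pulls can only reduce the regret.

### 3.2 Warm-up: Equal Targets with a Single-arm Memory

Let $T\ge K$ and $s=\lceil2(T/K)^{1/3}\rceil$. Run Duel$(i,s)$ on each arriving arm $i$, and then commit to the king. By Lemma 3.3, the duels cost $O(Ks^2)$. After the duel of the best arm we have $\mathbb E[\Phi]\le3/s$, and this remains true to the end. The expected regret is therefore $O(Ks^2+T/s)=O(K^{1/3}T^{2/3})$.

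### 3.3 An $(m+1)$-arm Algorithm for Arbitrary Targets

We skip all arms with $B_i>T/2$. Their guarantee is trivial, and deleting them preserves $(\star_m)$. If at most one arm remains, we play that arm, or any arm if none remains. So assume that $K\ge2$ and $B_i\le T/2$ for all $i$.

> **Parameters**
>
> - The *scale* $a_i\geq2$ is the power of two in $[T/B_i,\,2T/B_i)$.
> - Among the arms of each scale, pair the first with the second, the third with the fourth, and so on. The earlier arm of a pair is the *leader* and the later one is its *follower*. An unpaired arm is a leader.
> - The *key* $z_i$ of a leader is $a_i$. The key of a follower is uniform on $\{1,\dots,a_i\}$, independently of everything else.

Each arm that has been read waits in a *cell*. A cell has a *level*, which records the accuracy at which its current arm has met the king.

> **Main algorithm**
>
> 1. On reading arm $i$, open cell $i$, containing that arm, with level $\ell_i=1$. If more than $m$ cells are open, close one with the smallest key.
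> 2. At the end of the stream, close the remaining cells in increasing order of key. Then commit to the king.
>
> **Closing cell $i$**
>
> If $i$ is a follower whose leader's cell is open, let $s=z_i$. Otherwise let $s=a_i$.
>
> 1. *Scouting.* Call an open cell $k$ *eligible* if $\ell_k<\min\{a_k,s\}$. Repeat the following while some cell is eligible and the duels of this loop have total weight less than $s^2$: take an eligible cell $k$ of least level, run a duel of size $2\ell_k$ with its arm, and double $\ell_k$.
> 2. If $i$ is a follower whose leader's cell is open, merge the two arms with parameters $(s,a_i)$. Put the survivor in the leader's cell and reset that cell's level to $1$. Otherwise, run a duel of size $a_i$ with the arm in cell $i$.
> 3. Delete cell $i$.

Scouting keeps the king competitive with a good arm that is still waiting. Whenever an arm is read, the algorithm keeps only the king and at most $m$ cells, so it is an $(m+1)$-arm algorithm.

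The keys alone determine the types and parameters of all operations, and all levels. So Section 3.1 applies once we condition on the keys. Also, each scouting duel has size less than $2s$, so a closing has total weight at most $6s^2$.

We first show that every arm is reached in time.

**Lemma 3.4.** *The operations performed before arm $j$ is read have expected total weight $O(W^m_j(B)+j)$.*

*Proof.* All indices in this proof are below $j$. Let $k=j-1-m$, and assume $k\ge1$, since otherwise there are no such operations.

The cells closed so far have the $k$ smallest keys. Each closing has $s=z_i$, except for a follower whose leader was closed earlier. In that case $s$ is the leader's key. The total weight is thus at most $12$ times the sum of the $k$ smallest squared keys.

Choose $x>0$ such that the numbers $p_i^*=\min\{1,x/a_i\}$ sum to $k$. Let $p$ be feasible for $W_j^m$, so that $\sum_ip_i\ge k$. By convexity,
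$$p_i^3a_i^2\ \ge\ (p_i^*)^3a_i^2+3\min\{a_i,x\}^2(p_i-p_i^*)\ \ge\ (p_i^*)^3a_i^2+3x^2(p_i-p_i^*).$$
The second step uses $p_i\le1=p_i^*$ when $a_i<x$. We sum over $i$ and use $a_i\le2T/B_i$ to get
$$\sum_{a_i\le x}a_i^2+k'x^2\le4W_j^m(B),\qquad\text{where }k'=\sum_{a_i>x}\frac x{a_i}=k-|\{i:a_i\le x\}|.\tag{4}$$

If $k'=0$, we are done, because $z_i\le a_i$. Otherwise, let $Z$ be the $k'$-th smallest key among the arms with $a_i>x$. The $k$ smallest squared keys sum to at most $\sum_{a_i\le x}a_i^2+k'Z^2$. By (4), it suffices to prove $\mathbb E[Z^2]=O(x^2+1)$. This follows from the tail bound
$$\Pr(Z>tx+1)\le e^{-t/32}\qquad\text{for }t\ge8.\tag{5}$$

To prove (5), let $n$ be the number of arms with $x<a_i\le tx$. All of them have keys at most $tx$. Put $\sigma=\sum_{a_i>tx}x/a_i$, so that $k'\le n+\sigma$. If $\sigma<1$, then $k'\le n$ and $Z\le tx$.

Suppose that $\sigma\ge1$. A follower with $a_i>tx$ has key at most $tx+1$ with probability at least $tx/a_i$. In each scale, leaders outnumber followers by at most one. Moreover, the sum of $x/a$ over the powers of two $a>tx$ is at most $2/t$. So the expected number of followers with $a_i>tx$ and $z_i\le tx+1$ is at least
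$$\frac t2\Big(\sigma-\frac2t\Big)\ge\frac{t\sigma}4\ge2\sigma.$$
By the Chernoff bound, there are at least $\sigma$ of them except with probability $e^{-t/32}$. In that case $Z\le tx+1$, which proves (5). ∎

Next, fix an optimal arm $j$. Its *home cell* is cell $j$, except that after a merge involving $j$ it is the cell of the survivor.

A merge can be much coarser than the accuracy $1/a_j$ that arm $j$ requires. This is harmless on average, because the partner of $j$ is fixed before the key is drawn. Let $\Delta$ be the partner's gap, and let $z$ be the key of the follower in their pair. Define
$$\lambda=\frac4{a_j}+\Delta e^{-z^2\Delta^2/2},$$
omitting the second term if $j$ is unpaired. Averaging over $z$ gives
$$\mathbb E[\lambda]\le\frac4{a_j}+\frac1{a_j}\int_0^\infty\Delta e^{-y^2\Delta^2/2}\,dy\le\frac6{a_j}.\tag{6}$$

**Lemma 3.5.** *Condition on the keys, and consider any moment between operations after arm $j$ is read. If the home cell is open with level $\ell$, then $\mathbb E[\Phi]\le\lambda+3/\ell$. If it has been closed, then $\mathbb E[\Phi]\le\lambda$.*

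*Proof.* The case $\ell=1$ holds because $\Phi\le2$. For a closed home cell, put $\ell=a_j$. In all remaining cases, the current or last arm of the home cell has played a duel of size $\ell$. If $j$ has taken part in a merge, this duel came after it, since the merge reset the level.

If $j$ has not taken part in a merge, that arm is $j$. Item 2 of Lemma 3.1 and the supermartingale property give $\mathbb E[\Phi]\le3/\ell$.

Otherwise, let $F$ and $H$ be the events of Lemma 3.2 for that merge, with $b=j$. The supermartingale property gives $\mathbb E[\Phi\mathbf 1_F]\le1/a_j$. Outside $F$, the survivor has gap $\Delta\mathbf 1_H$. Applying Item 2 to its duel gives $\mathbb E[\Phi\mathbf 1_{F^c}]\le\Delta\Pr(H)+3/\ell$. Adding the two bounds proves both statements. ∎

### Proof of Theorem 2

Let $j$ be an optimal arm, and let $j_0$ minimize $B_{j_0}$.

**Case A). $B_{j_0}\ge\sqrt T/2$.** Put $Q=\sum_ia_i$. By $(\star_m)$,
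$$Q\le2\big(L_{j_0}+T/B_{j_0}\big)\le10B_{j_0},\qquad\sum_ia_i^2\le\frac{2T}{B_{j_0}}\,Q\le20T.$$
So the total weight of all operations is $O(T)$. The level of cell $i$ doubles up to at most $a_i$ and is reset at most once. Hence the quantity $A$ in Lemma 3.3 is at most $5Q$.

Condition on the keys. Let $w$ be the total weight before arm $j$ is read. Let $I$ be the set of later operations that start while the home cell is open. For $u\in I$, let $\ell(u)$ be the level of the home cell when $u$ starts. By Lemma 3.5,
$$\sum_us_u^2\,\mathbb E[\Phi_{u-1}]\le2w+O(\lambda T)+3\sum_{u\in I}\frac{s_u^2}{\ell(u)}.\tag{7}$$
In the last sum, the operations with $\ell(u)=a_j$ contribute $O(T/a_j)$. The others are of three kinds.

- **$u$ is a scouting duel.** Either the home cell is eligible, or its level exceeds that of every eligible cell. In both situations $s_u\le2\ell(u)$, so the term is at most $2s_u$.
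- **$u$ ends a closing and $\ell(u)\ge s_u$.** The term is at most $s_u$.
- **$u$ ends a closing and $\ell(u)<s_u$.** The home cell is still eligible, so the scouting duels $v$ of this closing have $\sum_vs_v^2\ge s_u^2$. Each has $s_v\le2\ell(v)\le2\ell(u)$. The term is therefore at most $2\sum_vs_v$.

The three kinds contribute $O(A)=O(Q)$ together.

By Lemma 3.5, committing to the final king costs at most $\lambda T$. We combine Lemma 3.3 with (7) and average over the keys, using Lemma 3.4 and (6). Since $j\le Q$ and $T/a_j\le B_j$,
$$\mathbb E[R_T]=O\big(W^m_j(B)+Q+T/a_j\big)=O(B_j).$$

**Case B). $B_{j_0}<\sqrt T/2$.** Now a duel of size $a_{j_0}$ could cost much more than $B_{j_0}$, so we modify the last step.

For $i\ne j_0$, we have $a_i<2L_{j_0}\le2B_{j_0}<\sqrt T<a_{j_0}$. So $j_0$ is unpaired and has the strictly largest key. If $m\ge1$, its cell is therefore the last to be closed. The same holds for $m=0$, because then $j_0=K$: otherwise $W^0_K\ge(T/B_{j_0})^2>T>B_K$.

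We replace this last closing by a duel with the roles reversed. Let $b$ be the current king and $s=\max_{i\ne j_0}a_i$. Make $j_0$ the king with credit $a_{j_0}^2$, run Duel$(b,s)$, and commit to the resulting king.

Put $Q=\sum_{i\ne j_0}a_i\le2B_{j_0}$, so that $\sum_{i\ne j_0}a_i^2\le Q^2\le T$. The scouting duels of cell $j_0$ have total size less than $4s\le4Q$. The earlier operations thus have total weight $O(T)$ and $A=O(Q)$. The argument of Case A bounds their regret by $O(B_j)$. It remains to bound the last duel and the commitment.

*If $j=j_0$,* the duel costs $-D\,\mathbb E[N]\le2s=O(B_{j_0})$. It starts from potential $1/a_{j_0}$, so the commitment costs at most $T/a_{j_0}\le B_{j_0}$.

*If $j\ne j_0$,* its home cell is already closed, so $\mathbb E[\Delta_b]\le6/a_j$. A round of the duel costs $2\Delta_b+D$, and $\sqrt M\le2a_{j_0}$. By Items 3 and 4 of Lemma 3.1, the duel costs $O(sa_{j_0}/a_j+a_{j_0})$. This is $O(B_j)$, because $sa_{j_0}\le4T$ and $a_{j_0}\le2L_j\le2B_j$. By Item 2, the commitment costs at most $T(6/a_j+3/s)\le9B_j$. ∎

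## 4 Consequences and a Separating Example

We now apply the characterization to the rate $K^{1/3}T^{2/3}$. Assume $T\ge K\ge2$. If $j\geq 2m+2$ and $B_i=V$ for all $i<j$, convexity gives
$$W_j^m(B)=\frac{(j-1-m)^3}{(j-1)^2}\cdot\frac{T^2}{V^2}\ \ge\ \frac{jT^2}{8V^2}.\tag{8}$$

### 4.1 Improving All Positions at Once

**Corollary 4.1.** *There is a $1$-arm algorithm with*
$$\mathrm{Reg}_j=O\big(j^{1/3}T^{2/3}+K^{2/3}T^{1/3}\big)\qquad\text{for all }j.$$
*Conversely, every $m$-arm algorithm has $\max_{i\le j}\mathrm{Reg}_i=\Omega(j^{1/3}T^{2/3})$ for all $j\ge2m+2$. If its worst-case regret is $O(K^{1/3}T^{2/3})$ and at most $T/64$, then also $\mathrm{Reg}_j=\Omega(K^{2/3}T^{1/3})$ for every $j$.*

*Proof.* Let $B_j=2(j^{1/3}T^{2/3}+K^{2/3}T^{1/3})$. Then
$$L_j\le\tfrac12T^{1/3}\sum_{i\le K}i^{-1/3}\le K^{2/3}T^{1/3},\qquad W_j^0\le\tfrac14T^{2/3}\sum_{i<j}i^{-2/3}\le j^{1/3}T^{2/3}.$$
So $(\star_0)$ holds, and Theorem 2 applies.

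Next let $V=\max_{i\le j}\mathrm{Reg}_i$. If $V>T/64$, the second claim follows from $j\le T$. Otherwise, apply Theorem 1 and (8) with target $V$ at the first $j$ positions and $\infty$ elsewhere. The last claim is Lemma 2.1, with target $\mathrm{Reg}_j$ at $j$ and the worst-case regret elsewhere. ∎

### 4.2 Improving One Position

**Corollary 4.2.** *Let $3K^{1/3}T^{2/3}\le V\le T/64$ and $j\ge2m+2$. Every $m$-arm algorithm with worst-case regret at most $V$ has*
$$\mathrm{Reg}_j=\Omega\Big(\frac{jT^2}{V^2}+\frac{KT}V\Big).$$
*Some $2$-arm algorithm attains this bound at position $j$ and has worst-case regret $O(V)$.*

*Proof.* The lower bound follows from Theorem 1 and (8), with target $\mathrm{Reg}_j$ at $j$ and $V$ elsewhere.

For the upper bound, let $B_j=jT^2/V^2+KT/V\le V$, and let all other targets be $V$. The inequality $(\star_1)$ clearly holds at $j$. At $i\ne j$, take $p_j=0$ if $j<i$, and let all other coordinates of $p$ be $1$. Then
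$$L_i+W_i^1\le\frac{KT}V+\frac VK+\frac{KT^2}{V^2}\le\frac V{27}+\frac V2+\frac V{27}\le V.$$
Theorem 2 completes the proof. ∎

For $V=\Theta(K^{1/3}T^{2/3})$, the bound is $\Theta(j(T/K)^{2/3}+K^{2/3}T^{1/3})$. The lower bound of [Wan23] shows that some position has regret $\Omega(K^{1/3}T^{2/3})$. For minimax-optimal algorithms with $m\le K/20$, we get this bound at every position in the second half of the stream.

### 4.3 The Extra Arm Is Necessary

Fix $m\ge1$, let $K=m+2$, and consider the targets
$$B_1=\dots=B_m=2\sqrt{mT},\qquad B_{m+1}=B_{m+2}=2T^{2/3}.$$
Here $L_j\le\frac12\sqrt{mT}+T^{1/3}$ for all $j$. Also $W_j^m=0$ for $j\le m+1$, and $W^m_{m+2}\le T^{2/3}/4$. So $(\star_m)$ holds. With only $m$ arms, however, the factor $\log^{1/3}T$ that [Wan23] removed from the minimax rate comes back.

**Theorem 3.** *Fix $m\ge1$, let $K=m+2$, and let $T$ be sufficiently large. Every $m$-arm algorithm with $\mathrm{Reg}_i\le T^{3/5}$ for all $i\le m$ has*
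$$\max\{\mathrm{Reg}_{m+1},\mathrm{Reg}_{m+2}\}=\Omega\big(m^{-1/3}\,T^{2/3}\log^{1/3}T\big).$$

*Proof.* Let $V=\max\{\mathrm{Reg}_{m+1},\mathrm{Reg}_{m+2},T^{2/3}\}$. It suffices to bound $V$ from below, and we may assume $V\le T/64$. Put $\gamma=8V/T$. Take Bernoulli arms, with mean $\frac12+\gamma$ for arm $m+1$ and mean $\frac12$ for the others.

Let $N$ be the number of pulls before the last arm is read. Raising the last mean to $1$ shows that $\mathbb E[N]\le3V$, so $\Pr(N>T/2)\le\frac14$. The event that $N\le T/2$ and arm $m+1$ is not kept costs at least $4V$. It too has probability at most $\frac14$.

One of the first $m+1$ arms is always lost when the last arm is read. So for some $i\le m$, the event that $N\le T/2$ and arm $i$ is not kept has probability $q\ge1/(2m)$.

Now raise $\mu_i$ to $\frac12+2\gamma$. The same event costs at least $4V$, so its probability becomes $q'\le T^{3/5}/(4V)\le T^{-1/15}$. Proposition A.1 gives
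$$3V\cdot6(2\gamma)^2\ge\mathrm{kl}(q,q')\ge q\ln(1/q')-1\ge\frac{\ln T}{30m}-1.$$
The left side is $O(V^3/T^2)$, and the claim follows. ∎

## 5 Conclusion

We determined which position-dependent regret guarantees are possible in a single pass, up to universal constants and one stored arm. The stream adds one term to the classical frontier: the time needed to reach a position while honouring the guarantees of the earlier ones. As a result, the rate $K^{1/3}T^{2/3}$ can be improved at early positions at no cost in the worst case. An improvement at a late position always has to be paid for.

Two questions remain open. The first is the frontier for exactly $m$ arms, which by Theorem 3 must contain a logarithmic correction to $(\star_m)$. The second is the frontier for multiple passes.

## References

[AKP22] A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT 2022.

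[AW20] S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.

[AW22] S. Assadi, C. Wang. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. NeurIPS 2022.

[CHZ25] H. Chen, Y. He, C. Zhang. On the problem of best arm retention. arXiv:2504.11866.

[DLT07] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM 54(6), 2007.

[HYZ25] Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA 2025; arXiv:2405.19752.

[JHTX21] T. Jin, K. Huang, J. Tang, X. Xiao. Optimal streaming algorithms for multi-armed bandits. ICML 2021; corrected version, arXiv:2410.17835.

[KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.

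[Koo13] W. M. Koolen. The Pareto regret frontier. NIPS 2013.

[Lat15] T. Lattimore. The Pareto regret frontier for bandits. NIPS 2015; arXiv:1511.00048.

[LZWL23] S. Li, L. Zhang, J. Wang, X.-Y. Li. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903.

[MPK21] A. Maiti, V. Patil, A. Khan. Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization. NeurIPS 2021.

[Wan23] C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML 2023; arXiv:2306.02208.

[YZZ25] Z. Ye, C. Zhang, J. Zhao. Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. arXiv:2503.02428.

## A Technical Preliminaries

Let $\mathrm{kl}(x,y)$ be the relative entropy between Bernoulli distributions with means $x$ and $y$. We use the standard bounds
$$\mathrm{kl}(x,y)\ge2(x-y)^2,\qquad\mathrm{kl}(x,y)\ge x\ln\frac xy-x+y,\qquad\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$
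The last expression is at most $6(x-y)^2$ for $y\in[\frac14,\frac34]$.

**Proposition A.1** ([KCG16, Lemma 1])**.** *Run an algorithm on Bernoulli instances $\mu$ and $\mu'$ until a bounded stopping time, and let $N_i$ count the pulls of arm $i$. Let $\mathcal E$ be an event determined by the algorithm's coins and the rewards up to that time. Then*
$$\sum_i\mathbb E_\mu[N_i]\,\mathrm{kl}(\mu_i,\mu_i')\ge\mathrm{kl}\big(\Pr\nolimits_\mu(\mathcal E),\Pr\nolimits_{\mu'}(\mathcal E)\big).$$

**Proposition A.2** (Gambler's ruin)**.** *A walk from $0$ with i.i.d. $\pm1$ steps of mean $-d<0$ ever reaches the integer $n>0$ with probability $\big(\frac{1-d}{1+d}\big)^n\le e^{-2dn}$.*

**Proposition A.3** (Hoeffding bounds)**.** *Let $S_n$ be the partial sums of i.i.d. variables in $[-1,1]$ with mean $-g\le0$, and let $a>0$. Then*
$$\Pr(S_n\ge0)\le e^{-ng^2/2},\qquad\Pr\Big(\max_{k\le n}S_k\ge a\Big)\le\min\big\{e^{-2ag},\ e^{-a^2/(2n)}\big\}.$$

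*Proof.* By Hoeffding's lemma, $\exp(\theta(S_k+kg)-k\theta^2/2)$ is a nonnegative supermartingale. Apply Ville's maximal inequality with $\theta=g$, $\theta=2g$ and $\theta=a/n$, respectively. ∎

**Proposition A.4** (Chernoff bound)**.** *If $X$ is a sum of independent indicator variables, then $\Pr(X\le\mathbb E[X]/2)\le e^{-\mathbb E[X]/8}$.*
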